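\documentclass[reprint,nofootinbib,notitlepage,amsmath,amssymb,aps,pra,onecolumn]{revtex4-1}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\def\ket#1{|#1\rangle}
\def\bra#1{\langle #1|}
\def\kb#1#2{|#1\rangle\!\langle #2|}
\def\Tr{\operatorname{Tr}}
\def\ii{\mathrm{i}}
\def\be{\mathbf{e}}
\def\cD{\mathcal{D}}
\def\PSPACE{\mathsf{PSPACE}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Quantum Optimality Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what happens to quantum Harmonic Grammar when its constraints are ranked, as in Optimality Theory, instead of weighted. Classically, every ranking collapses to a single Harmony function. We show that for quantum constraints this collapse fails as badly as dimension counting allows. For every $k\ge2$ there are $n$-qubit states that are selected by a ranking of $k$-local constraints, but only by rankings with $\Omega(n^k)$ strata, and $O(n^k)$ strata always suffice. The same construction shows that the worst exponent with which a pure state is robustly determined by its $k$-body marginals is $2^{-\Theta(n^k)}$. We further show that reading one filler of the optimal state is $\PSPACE$-complete. This holds even for nearest-neighbor projectors on a line, ranked from left to right, when every stage of the ranking has a constant spectral gap and the optimum is unique and violates no constraint.
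\end{abstract}
\maketitle

\section{Introduction}

This paper studies quantum grammars whose constraints are ordered by strict priority. Wiebe, Bocharov, Smolensky, Troyer and Svore~\cite{wiebe} represent linguistic structures in a Fock space and take the grammatical ones to be the principal eigenvectors of a Harmony operator, whose terms need not commute. In a footnote they recall that Optimality Theory~\cite{prince} is the special case of classical Harmonic Grammar in which each weight overwhelms all the smaller ones. Is Optimality Theory still a special case when the constraints are quantum, and if not, how much more can a ranking express?

The closest earlier results concern the quantum marginal problem. Chen, Ji, Zeng and Zhou~\cite{chen} asked whether being determined by local marginals is enough to make a subspace the ground space of a local Hamiltonian. Karuvade, Johnson, Ticozzi and Viola~\cite{karuvade} found a six-qubit counterexample, which in our terms is a state that needs two strata of constraints; its geometry is discussed in~\cite{weis}. Recently Yu, Shi, Chiribella and Zhao~\cite{yu} proved that determination by marginals is always robust with some exponent $\alpha>0$, and obtained $\alpha=1/4$ for that state. These works leave open how many strata can be needed and how small $\alpha$ can be. We determine the order of growth of the number of strata and of $\log(1/\alpha)$.

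Section~\ref{sec:rank} defines ranked grammars and compares them with weighted ones, using standard ideas from semidefinite programming. Section~\ref{sec:strata} proves the first main result, that $k$-local constraints on $n$ qubits support a hierarchy of $\Theta(n^k)$ strata that no choice of $k$-local constraints can shorten. Section~\ref{sec:power} proves the second, that ranked grammars on a line are $\PSPACE$-complete with a constant gap at every stage.

Neither result depends on the linguistic interpretation. Theorem~\ref{thm:strata} is a statement about the faces of the set of $k$-body reduced density matrices, and Theorem~\ref{thm:pspace} is a statement about frustration-free spin chains.

\section{Ranked Harmony Operators}
\label{sec:rank}

The Fock space of $n$ roles is a tensor product with one finite-dimensional factor per role, spanned by the fillers of that role. An operator is \emph{$k$-local} if it is a sum of terms that each act on at most $k$ roles. A \emph{constraint} is a Hermitian operator whose expectation measures violation, so constraints $C_j$ with weights $w_j$ give the Harmony operator $-\sum_jw_jC_j$. Optimality Theory instead lets each constraint choose among the candidates left by the stronger ones.

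\begin{definition}
A ranked grammar is a list of constraints $C_1\gg\cdots\gg C_m$. Let $V_0$ be the Fock space. For $j\ge1$ let $E_j$ be the least eigenvalue of the compression of $C_j$ to $V_{j-1}$, and let $V_j\subseteq V_{j-1}$ be its eigenspace. Write $P_j$ for the projector onto $V_j$. The optimal states are the unit vectors of $V_m$. The grammar has margin $\gamma\in(0,1]$ if, for every $j$,
\[
\|C_j\|\le1\qquad\text{and}\qquad P_{j-1}(C_j-E_j)P_{j-1}\ge\gamma\,(P_{j-1}-P_j).
\]
\end{definition}

Equivalently, the optimal states minimize $(\langle C_1\rangle,\dots,\langle C_m\rangle)$ lexicographically. The case $m=2$ is implicit in~\cite{wiebe}, where an input is clamped by an infinitely strong penalty and the conditional Harmony operator is the resulting compression.

If the constraints commute, the weights $w_j=(4/\gamma)^{m-j}$ reproduce the ranking exactly. Indeed, relative to an optimal state, a joint eigenvector that is first rejected at stage $j$ loses Harmony at least $\gamma w_j$ there and regains at most $2\sum_{i>j}w_i<\gamma w_j$. Without commutativity, a state can leave $V_{j-1}$ at a second-order cost and gain at first order from $C_j$. The next lemma, a form of Sturm's error bound~\cite{sturm}, controls this effect.

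\begin{lemma}\label{lem:error}
For a grammar of margin $\gamma$ and a density matrix $\rho$, put $\delta_j=\Tr\rho(1-P_j)$. Then
\begin{equation}\label{eq:step}
\Tr\rho C_j-E_j\ \ge\ \gamma\delta_j-5\sqrt{\delta_{j-1}}.
\end{equation}
If $\Tr\rho C_j\le E_j+\eta$ for all $j$, then $\delta_m\le36\gamma^{-2}\eta^{2^{1-m}}$.
\end{lemma}
\begin{proof}
For a projector $P$ we have $A-PAP=(1-P)A+PA(1-P)$. When $\|A\|\le2$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:cs}
|\Tr\rho(A-PAP)|\le4\sqrt{\Tr\rho(1-P)}.
\end{equation}
Taking $A=C_j-E_j$ and $P=P_{j-1}$ yields $\Tr\rho A\ge\gamma(\delta_j-\delta_{j-1})-4\sqrt{\delta_{j-1}}$, which implies~\eqref{eq:step}. For the second claim we may assume $\eta\le1$. Starting from $\delta_0=0$, induction gives
$\delta_j\le\gamma^{-1}(\eta+30\gamma^{-1}\eta^{2^{1-j}})\le36\gamma^{-2}\eta^{2^{1-j}}$.
\end{proof}

Weights can therefore imitate a ranking approximately, provided that they are squared at each level.

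\begin{lemma}\label{lem:weights}
For a grammar of margin $\gamma$ and $0<\epsilon<1$, let $W$ be the least power of two with $W\ge7/(\gamma^2\epsilon)$. Set $w_m=1$ and $w_j=2^{m-j}Ww_{j+1}^2$. Then $w_1\le(4W)^{2^{m-1}}$ and
\begin{equation}\label{eq:weights}
\sum_jw_j(C_j-E_j)\ \ge\ \gamma(1-P_m)-\gamma\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:step}, the expectation of the left side in any state is at least
\[
\gamma\delta_m+\sum_{j<m}\left(\gamma w_j\delta_j-5w_{j+1}\sqrt{\delta_j}\right)
\ \ge\ \gamma\delta_m-\sum_{j<m}\frac{25w_{j+1}^2}{4\gamma w_j}
\ \ge\ \gamma\delta_m-\frac{25}{4\gamma W}\ \ge\ \gamma\delta_m-\gamma\epsilon .
\]
Also $\log_2w_1=\sum_{i=1}^{m-1}2^{m-1-i}(i+\log_2W)\le2^{m-1}(2+\log_2W)$.
\end{proof}

The left side of~\eqref{eq:weights} has expectation zero in an optimal state, so a state of maximum Harmony has weight at most $\epsilon$ outside $V_m$. We next show that an exact imitation is in general impossible, even with new constraints and with almost as many strata.

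\section{The Number of Strata}
\label{sec:strata}

In this section every role is a qubit. A single $k$-local constraint may be any weighted sum of $k$-body terms, so it is a whole Harmonic Grammar. We therefore call the positions in a ranking \emph{strata}. We also write $\psi$ for the density matrix of a unit vector $\psi$.

\begin{definition}
For a pure state $\psi$, let $s_k(\psi)$ be the least $m$ such that $V_m=\mathbb C\psi$ for some ranking of $m$ constraints that are all $k$-local, or $\infty$ if there is none. Let
\[
\Delta_k(\rho,\psi)=\max_{|I|=k}\|\rho_I-\psi_I\|_1
\]
be the largest distance between corresponding $k$-body marginals. The robustness exponent $\alpha_k(\psi)$ is the supremum of those $\alpha$ for which some constant $c$ satisfies $\|\rho-\psi\|_1\le c\,\Delta_k(\rho,\psi)^\alpha$ for all density matrices $\rho$.
\end{definition}

The unique maximizers of $k$-local Harmony operators are the states with $s_k=1$, and $\alpha_k$ is the exponent studied in~\cite{yu}. The following upper bound is an instance of facial reduction~\cite{borwein}.

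\begin{lemma}\label{lem:upper}
We have $s_k(\psi)<\infty$ if and only if no other density matrix has the same $k$-body marginals as $\psi$. In that case
\[
s_k(\psi)\le\sum_{i=1}^k3^i\binom ni\qquad\text{and}\qquad\alpha_k(\psi)\ge2^{-s_k(\psi)}.
\]
\end{lemma}
\begin{proof}
Suppose $s_k(\psi)=m$. After rescaling, the grammar has some positive margin, and $\Tr\rho C_j-E_j\le c\,\Delta_k(\rho,\psi)$ for a constant $c$. Lemma~\ref{lem:error} and the inequality $\|\rho-\psi\|_1\le2\sqrt{\delta_m}$ give $\alpha_k(\psi)\ge2^{-m}$. In particular, the marginals determine $\psi$.

Conversely, suppose that they do, and that we have chosen constraints with $\psi\in V_{j-1}$ and $\dim V_{j-1}>1$. The lists of marginals of density matrices on $V_{j-1}$ form a compact convex set. If the marginals of $\psi$ were in its relative interior, they would also be those of a mixture that gives positive weight to the maximally mixed state on $V_{j-1}$, which is impossible. So there is a supporting linear functional at this point that is not constant on the set. It is a $k$-local constraint $C_j$ with $\psi\in V_j\ne V_{j-1}$.

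The operators $1,C_1,\dots,C_{j-1}$ compress to scalars on $V_{j-1}$ and $C_j$ does not. Hence the identity and the chosen constraints are linearly independent, and counting Pauli operators bounds the number of steps.
\end{proof}

A ranking that comes close to this bound must use a constant fraction of all the $k$-local degrees of freedom, with almost every one becoming useful only after the previous one has been imposed. We show that this happens.

\begin{theorem}\label{thm:strata}
For every $k\ge2$ there is $c_k>0$ such that, for all large $n$, there are an integer $M\ge c_kn^k$ and an $n$-qubit pure state $\psi$ with the following properties.
\begin{enumerate}
\item The state $\psi$ is the unique optimum of a ranking of $M+2$ constraints that are all $k$-local.
\item For every $t\in(0,1]$ there is a pure state $\phi_t$ with
\[
\|\phi_t-\psi\|_1\ge c_kt\qquad\text{and}\qquad\Delta_k(\phi_t,\psi)\le t^{2^{M-1}}.
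\]
\end{enumerate}
Consequently $M-1\le s_k(\psi)\le M+2$ and $2^{-M-2}\le\alpha_k(\psi)\le2^{1-M}$.
\end{theorem}

The support of $\psi$ will consist of three parallel rails, broken in $M-1$ places. Crossing a break takes exactly $k$ bit flips, so a $k$-body operator that crosses it cannot tell which rail it is on. It sees only a sum of three complex numbers. We arrange for this sum to depend on one phase at first order and on the next at second order. Chains of such tangencies are known for abstract semidefinite programs and matrix completion~\cite{sturm,tanigawa}. The task here is to fit $\Omega(n^k)$ of them into $n$ qubits so that no $k$-local operator offers a shortcut.

\begin{proof}
\emph{Coordinates.} Put $K=8k$, and let $N\ge2$ be the largest integer with $k(NK+1)+2K\le n$. We use $k$ registers of $NK+1$ qubits and one of $2K$ qubits. Any remaining qubits are set to $0$. As in Kitaev's clock~\cite{kitaev}, a register holds the integer $v$ as the string $1^v0\cdots0$. Strings of this form will be called \emph{valid}. They are lattice points $(\ell,s)$ with $\ell=(\ell_1,\dots,\ell_k)$, and their Hamming distance is the sum of the absolute differences of their coordinates. All distances below are in this metric.

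On valid strings, the indicator that a register holds $v$ is $\hat n_v-\hat n_{v+1}$. Here $\hat n_v$ is the number operator of its $v$th qubit, read as $1$ before the register begins and $0$ after it ends. Hence every real function of at most $k$ of the $k+1$ coordinates agrees on valid strings with a $k$-local diagonal operator. Let $R_{r,v}$ be $\kb10$ on qubit $v$ of register $r$. Its compression to valid strings raises coordinate $r$ from $v-1$ to $v$ and annihilates all other values.

\emph{The route.} Let $u_1,u_2,\dots$ be a Hamiltonian path of the grid graph $\{1,\dots,N\}^{k-1}$. The $i$th \emph{lane} is the lattice segment
\[
\{(v,Ku_i):K-1\le v\le NK+1\}\subset\mathbb Z^k .
\]
Traverse the lanes in order, alternately in the directions $+\be_1$ and $-\be_1$, joining the end of each to the beginning of the next by a straight segment of length $K$. Extend the first lane backwards so that the route starts at $(0,Ku_1)$.

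Now modify each lane at each of its $N-1$ points $p$ with first coordinate $(b+\frac12)K$, where $1\le b<N$. If the direction of travel is $\sigma\be_1$, the route \emph{jumps} from $p$ to
\[
q=p+\sigma\be_1+\be_2+\cdots+\be_k .
\]
It then takes $k$ steps $\sigma\be_1$, followed by the steps $-\be_2,\dots,-\be_k$, and continues along the lane from $p+(k+1)\sigma\be_1$. Let $\Gamma$ be the set of points visited. There are $M-1=N^{k-1}(N-1)$ jumps, so $M=\Theta(n^k)$. They divide $\Gamma$ into connected pieces $\Gamma_1,\dots,\Gamma_M$, each of size bounded in terms of $k$. The $j$th jump goes from $p_j\in\Gamma_j$ to $q_j\in\Gamma_{j+1}$. We need the following separation property.

\begin{quote}
$(*)$ The only pairs of points in different pieces at distance at most $k$ are the pairs $\{p_j,q_j\}$, which are at distance exactly $k$.
\end{quote}

Different lanes, including their modifications, are at least $K-1$ apart. A joining segment is at least $K-1$ from all other joining segments and all lanes except its own two, and the points of those two within distance $k$ of it lie in its own piece. Within a lane the first coordinate is monotone. Two points on opposite sides of a jump whose first coordinates differ by at most $k$ are therefore $p-a\sigma\be_1$ and $q+a'\sigma\be_1$ with $a,a'\ge0$, and their distance is $k+a+a'$. This proves $(*)$.

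Call $\ell\in\Gamma$ a \emph{station} if $K$ divides $\ell_1$. All coordinates of a station are divisible by $K$. The starting point is the only point with $\ell_1=0$. Every other station has exactly two neighbors in $\Gamma$, namely $\ell\pm\be_1$. Each $\Gamma_j$ contains at least one such station, and all of these satisfy $\ell_1/K\equiv j\pmod2$.

\emph{The state.} Let $X=\{(\ell,s):\ell\in\Gamma,\ s\in S(\ell_1)\}$, where
\[
S(v)=\begin{cases}
\{0,K,2K\}&\text{if }K\nmid v,\\
\{0,1,\dots,K\}\cup\{2K\}&\text{if }v/K\text{ is odd},\\
\{0\}\cup\{K,K+1,\dots,2K\}&\text{if }v/K\text{ is even}.
\end{cases}
\]
Regard $X$ as a graph by joining points at distance one. It consists of three copies of $\Gamma$, the rails $s=0,K,2K$, with a rung between two of them at each station.

Let $X_j$ be the part of $X$ above $\Gamma_j$. Let $B_j$ consist of its points with $s>K$ if $j$ is odd, and with $s<K$ if $j$ is even. Put $A_j=X_j\setminus B_j$. Each $A_j$ and each $B_j$ is connected. For $j\ge2$, the set $B_j$ is a single rail at distance $K>k$ from $A_j$. The sets $A_1$ and $B_1$ are joined by exactly one edge, between $s=K$ and $s=K+1$ above the starting point.

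Put $\zeta=e^{\ii\pi/6}$, so that $\ii+\bar\zeta=\zeta$. Let $g(\ell,s)=\ii^{\ell_2}$ if $s=K$, and $g(\ell,s)=1$ otherwise. Define $\psi$ to vanish outside $X$ and to have amplitudes
\[
\psi(x)=Z^{-1/2}\,2^j\,g(x)\times\begin{cases}1&x\in A_j,\\ \zeta&x\in B_j,\end{cases}
\qquad Z=\sum_j4^j|X_j| .
\]
For $a,b\in\mathbb C^M$, let $\psi[a,b]$ be the vector obtained by multiplying these amplitudes by $a_j$ on $A_j$ and by $b_j$ on $B_j$. For a vector $f$ supported on $X$, put
\[
J_j(f)=\sum_{s\in\{0,K,2K\}}\overline{f(p_j,s)}\,f(q_j,s).
\]
At the $j$th jump the middle rail passes from $A_j$ to $A_{j+1}$, and $g$ changes from $1$ to $\ii$ because $4\mid K$. One outer rail passes from $B_j$ to $A_{j+1}$, and the other from $A_j$ to $B_{j+1}$. Therefore
\begin{equation}\label{eq:jump}
J_j(\psi[a,b])=Z^{-1}2^{2j+1}\left(\ii\,\bar a_ja_{j+1}+\bar\zeta\,\bar b_ja_{j+1}+\zeta\,\bar a_jb_{j+1}\right).
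\end{equation}

\emph{The ranking.} Let $C_1$ count the occurrences of $01$ inside registers and the ones among the unused qubits. Then $V_1$ is spanned by the valid strings. Writing $[\,\cdot\,]$ for an indicator, let $C_2=[\ell\notin\Gamma]+[s\notin S(\ell_1)]$. This is $k$-local, and $V_2$ is spanned by $X$.

Next let $\chi(x)=\psi(x)/|\psi(x)|$, and consider on $V_2$ the form
\begin{equation}\label{eq:lap}
\sum_{\{x,y\}\text{ an edge of }X}\left|\frac{f(x)}{\chi(x)}-\frac{f(y)}{\chi(y)}\right|^2 .
\end{equation}
Its diagonal entry at $(\ell,s)$ is the degree of that point in $X$. By the description of the stations, this is the degree of $\ell$ in $\Gamma$ plus a function of $(\ell_1,s)$, so the diagonal is $k$-local. Its entry on an edge is $-\chi(x)\overline{\chi(y)}$. This equals $-1$, except on edges of the middle rail in direction $\be_2$ and on the edge joining $A_1$ to $B_1$. The off-diagonal part is thus the compression of the $2$-local operator $-(Q+Q^\dagger)$, where
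\[
Q=\sum_{r,v}R_{r,v}+(\ii-1)\,[s=K]\sum_vR_{2,v}+(\zeta-1)\,[\ell_1=0]\,R_{k+1,K+1}.
\]
Hence~\eqref{eq:lap} is the compression of a $k$-local constraint $C_3$. Since $k\ge2$, no edge joins different sets $X_j$, and so $V_3=\{\psi[a,b]:a_1=b_1\}$.

Suppose inductively that $1\le j<M$ and
\[
V_{j+2}=\{\psi[a,b]:a_1=b_1=\cdots=a_j=b_j\}.
\]
On this space,~\eqref{eq:jump} reads $J_j=Z^{-1}2^{2j+1}\zeta\,\bar a_j(a_{j+1}+b_{j+1})$. The form $J_j$ is the expectation of a product of $k$ operators $R_{r,v}$ or $R_{r,v}^\dagger$, one in each of the first $k$ registers. The forms $\nu(\ell)=Z\sum_s|f(\ell,s)|^2$ are also expectations of $k$-local operators. If $\ell^*$ is a station of $\Gamma_{j+1}$, then on $V_{j+2}$
\begin{align*}
\nu(p_j)&=3\cdot4^j|a_j|^2,\\
\nu(q_j)&=4^{j+1}\left(2|a_{j+1}|^2+|b_{j+1}|^2\right),\\
\nu(\ell^*)&=4^{j+1}\left((K+1)|a_{j+1}|^2+|b_{j+1}|^2\right).
\end{align*}
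It follows that $|a_{j+1}-a_j|^2+|b_{j+1}-a_j|^2$ is a real linear combination of these three forms and $\operatorname{Re}(\bar\zeta J_j)$. Taking the corresponding $k$-local operator as $C_{j+3}$ completes the induction. We obtain $V_{M+2}=\mathbb C\psi$, which is the first claim.

\emph{States with almost the same marginals.} Put
\[
F(\theta,\theta')=\ii+\bar\zeta e^{-\ii\theta}+\zeta e^{\ii\theta'} .
\]
At the origin we have $F=2\zeta$, $\partial_\theta|F|^2=-2\sqrt3$ and $\partial_{\theta'}|F|^2=0$. By the implicit function theorem there are an absolute constant $0<\kappa\le\frac12$ and a real function $G$ on $[-\kappa,\kappa]$ such that
\[
|F(G(\theta),\theta)|=2\qquad\text{and}\qquad|G(\theta)|\le\theta^2/\kappa .
\]
Set $\theta_M=\kappa t$ and $\theta_j=G(\theta_{j+1})$, so that $|\theta_j|\le\kappa t^{2^{M-j}}$. Define numbers of modulus one by
\[
a_1=1,\qquad a_{j+1}=\frac{2\zeta\,a_j}{F(\theta_j,\theta_{j+1})},\qquad b_j=e^{\ii\theta_j}a_j,
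\]
and let $\phi_t=\psi[a,b]$. This is a unit vector. The bracket in~\eqref{eq:jump} equals $\bar a_ja_{j+1}F(\theta_j,\theta_{j+1})=2\zeta$, so $J_j(\phi_t)=J_j(\psi)$ for every $j$.

Let $O$ act on a set $I$ of $k$ qubits, with $\|O\|\le1$. We compare the sums $\sum_{x,y}\overline{f(x)}\bra xO\ket yf(y)$ for $f=\phi_t$ and $f=\psi$. Only pairs at distance at most $k$ contribute, and there are three kinds.
\begin{enumerate}
\item Both points lie in one $X_j$ with $j\ge2$. Then both lie in $A_j$ or both lie in $B_j$, and the term is the same for the two states.
\item The points lie in different sets $X_j$. By $(*)$ they are $(p_j,s)$ and $(q_j,s)$ for some $j$ and some rail $s$. These strings differ in exactly $k$ qubits, none of which is in the last register. The matrix element vanishes unless these qubits form $I$, and in either case it is independent of $s$. Summing over $s$ gives a fixed multiple of $J_j(f)$ or its conjugate, which is the same for the two states.
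\item Both points lie in $X_1$. The restrictions of $\phi_t$ and $\psi$ to $X_1$ have norm at most one and differ by at most $|\theta_1|$ in norm. The totals of these terms differ by at most $2|\theta_1|$.
\end{enumerate}
Therefore $\Delta_k(\phi_t,\psi)\le2|\theta_1|\le t^{2^{M-1}}$.

On the other hand, take $x\in A_M$ and $y\in B_M$. The $(x,y)$ entries of the two density matrices differ in modulus by $Z^{-1}4^M|1-e^{\ii\kappa t}|$. The sizes $|X_j|$ are bounded in terms of $k$, and hence so is $Z/4^M$. This gives $\|\phi_t-\psi\|_1\ge c_kt$ and proves the second claim.

Letting $t\to0$ shows that $\alpha_k(\psi)\le2^{1-M}$. The remaining inequalities follow from the first claim and Lemma~\ref{lem:upper}.
\end{proof}

Combining the theorem with Lemma~\ref{lem:upper} gives matching bounds.

\begin{corollary}
Fix $k\ge2$. Among the pure $n$-qubit states that are determined by their $k$-body marginals, the largest value of $s_k$ is $\Theta(n^k)$ and the smallest value of $\alpha_k$ is $2^{-\Theta(n^k)}$.
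\end{corollary}

The effect is not confined to small perturbations. With $t=1/2$ we obtain a state that its marginals determine uniquely, together with a second pure state at constant distance whose marginals agree with them to within $2^{-2^{\Omega(n^k)}}$. The universal power law of~\cite{yu} is therefore compatible with needing exponentially many digits of the marginals to certify a state.

\section{Computational Power of Quantum Optimality Theory}
\label{sec:power}

We now ask how hard it is to find out what a ranked grammar selects. The locality and the number of fillers per role are bounded by constants, and all local terms are given as matrices with rational real and imaginary parts.

\begin{definition}
An instance of \textsc{Optimal Filler} consists of a ranked grammar, a margin $\gamma$ for it written in binary, and a projector $O$ on one role. The minimum of $\langle O\rangle$ over optimal states is promised to be at least $2/3$ or at most $1/3$, and the task is to decide which. A grammar on roles $1,\dots,n$ is directional if $m=n$, $C_1$ is a projector on role $1$, and each later $C_t$ is a projector on roles $t-1$ and $t$.
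\end{definition}

For diagonal constraints the problem lies in $\mathsf{P}^{\mathsf{NP}}$ by binary search (compare~\cite{eisnerhard}), and on a line it is solved by dynamic programming. Left-to-right evaluation was introduced by Eisner~\cite{eisnerdir} precisely because it keeps Optimality Theory finite-state.

For a single Hamiltonian on a line, a unique ground state with a constant gap can be found in polynomial time~\cite{lvv}. Local Hamiltonians become $\PSPACE$-complete at exponentially small precision~\cite{fl}, but with an inverse-polynomial spectral gap that problem falls to $\mathsf{PP}$~\cite{dgf}. One might therefore expect directional grammars of constant margin to be easy. We show that they are as hard as arbitrary ranked grammars.

\subsection{Multiplying unitaries along a line}

Let role $t$ have the space $\cD_t\otimes\mathbb C^h$. We call the first factor its \emph{data} and the basis states $\ket0,\dots,\ket{h-1}$ of the second its \emph{labels}. Write $\cD_{\le t}=\cD_1\otimes\cdots\otimes\cD_t$. A \emph{table} at role $t$ is a list of unitaries $U_{t,0}=1,U_{t,1},\dots,U_{t,h-1}$ on $\cD_{\le t}$. Tables define isometries $T_t$ from $\cD_{\le t}$ into the first $t$ roles by $T_0=1$ and
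\begin{equation}\label{eq:T}
T_t\,\phi=h^{-1/2}\sum_c\left(T_{t-1}U_{t,c}\,\phi\right)\otimes\ket c_t .
\end{equation}
Here and below, maps are extended by the identity to other tensor factors.

We say that the table at $t+1$ is \emph{derived} from the table at $t$ if for every $c\ge1$ there are a label $\pi(c)<c$ and operators $G_{c,b}$ on $\cD_t\otimes\cD_{t+1}$, of norm at most one, such that
\begin{equation}\label{eq:rule}
U_{t+1,c}=\Big(\sum_bG_{c,b}\,U_{t,b}\Big)\,U_{t+1,\pi(c)} .
\end{equation}
For example, $(1,U^2,U^4)$ is derived from $(1,U,U^2)$. Iterating this rule turns~\eqref{eq:T} into a history state of exponentially many steps, with time written in redundant binary digits. A single layer of this kind, with a two-site term that equates amplitudes, appears in the work of Aharonov et al.~\cite{ahlnsv}. What we need is that the layers can be stacked with no loss of margin.

\begin{lemma}\label{lem:tables}
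Suppose that every table after the first is derived from its predecessor. Then there is a directional grammar of margin $1/(4h^6)$ in which every $E_t$ is zero and $V_t$ is the range of $T_t$ tensored with the later roles. The projector $C_{t+1}$ depends only on the operators $G_{c,b}$ and labels $\pi(c)$ in~\eqref{eq:rule}.
\end{lemma}
\begin{proof}
Take $C_1=1-T_1T_1^\dagger$. For the inductive step, define maps from roles $t,t+1$ to $\cD_t\otimes\cD_{t+1}$ by
\[
L_c=\bra0_t\bra c_{t+1}-\sum_bG_{c,b}\,\bra b_t\bra{\pi(c)}_{t+1},\qquad1\le c<h .
\]
Let $C_{t+1}$ project onto the orthogonal complement of their common kernel. Since $\|L_c\|\le2h$, we have $\sum_cL_c^\dagger L_c\le4h^3C_{t+1}$.

The later roles play no part. Omitting them, a vector of $V_t$ can be written as
\[
\xi=\sum_c\left(T_tU_{t+1,c}\,\phi_c\right)\otimes\ket c_{t+1},\qquad\phi_c\in\cD_{\le t+1},\qquad\|\xi\|^2=\sum_c\|\phi_c\|^2 .
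\]
It lies in the range of $T_{t+1}$ exactly when all the $\phi_c$ are equal. By~\eqref{eq:T} we have $\bra b_tT_t=h^{-1/2}T_{t-1}U_{t,b}$. Also $G_{c,b}$ commutes with $T_{t-1}$, because they act on different factors. So~\eqref{eq:rule} gives
\[
L_c\,\xi=h^{-1/2}\,T_{t-1}U_{t+1,c}\,(\phi_c-\phi_{\pi(c)}).
\]
Every label reaches $0$ in fewer than $h$ applications of $\pi$. Hence $C_{t+1}\xi=0$ exactly on the range of $T_{t+1}$, and the squared distance from $\xi$ to that range is at most
\[
\sum_c\|\phi_c-\phi_0\|^2\le h^2\sum_{c\ge1}\|\phi_c-\phi_{\pi(c)}\|^2=h^3\sum_{c\ge1}\|L_c\xi\|^2\le4h^6\bra\xi C_{t+1}\ket\xi .
\]
This is the required margin.
\end{proof}

\subsection{Completeness for polynomial space}

\begin{theorem}\label{thm:pspace}
\textsc{Optimal Filler} is in $\PSPACE$. It is $\PSPACE$-hard even for directional grammars with all of the following properties.
\begin{enumerate}
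\item Each role has at most $72$ fillers, and the constraints come from a fixed finite set of rational projectors.
\item The margin is an absolute constant.
\item The optimal state is unique, is annihilated by every constraint, and has $\langle O\rangle\in\{0,1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove hardness. Fix a deterministic polynomial-space machine that always halts, and an input. Encode its configurations by $u$ bits, with $u$ polynomial in the input length, so that the initial configuration is $0^u$, the step map $f$ fixes halting configurations, and the first bit of a halting configuration is $1$ exactly when it accepts. The answer is then the first bit of $f^{2^u}(0^u)$.

We use Bennett's recursion~\cite{bennett}. Take blocks $x,y,z_1,\dots,z_u$ of $u$ qubits each and a workspace $z_0$, with $r$ qubits in all. Let $U^{(0)}$ be a polynomial-size circuit of NOT and Toffoli gates on $x,y,z_0$ that maps $(x,y,0)$ to $(x,y\oplus f(x),0)$. Let $\sigma_j$ exchange the blocks $y$ and $z_j$, let $\tau_j$ exchange $x$ and $z_j$, and put
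\begin{equation}\label{eq:bennett}
U^{(j)}=(\sigma_jU^{(j-1)}\sigma_j)(\tau_jU^{(j-1)}\tau_j)(\sigma_jU^{(j-1)}\sigma_j).
\end{equation}
By induction, $U^{(j)}$ acts only on $x,y,z_0,\dots,z_j$. When $z_0,\dots,z_j$ are zero, it adds $f^{2^j}(x)$ to $y$ and changes nothing else. Hence, if $Z_y$ is the Pauli $Z$ operator on the first qubit of $y$,
\begin{equation}\label{eq:sign}
U^{(u)}Z_yU^{(u)}\ket{0^r}=\pm\ket{0^r},
\end{equation}
with the minus sign exactly when the machine accepts.

We build this operator with tables of $h=9$ entries, named in order
\[
1,\quad\mathrm{NOT},\quad Z,\quad\mathrm{SWAP},\quad\mathrm{TOF},\quad S,\quad R,\quad U,\quad A .
\]
The four gates act on the first one, two or three data qubits. An entry that is not mentioned in a step is copied, which is the case of~\eqref{eq:rule} with $\pi(c)=0$, $G_{c,c}=1$ and all other $G_{c,b}$ zero.

Role $1$ holds three data qubits, and its table has $S=\mathrm{SWAP}_{23}\mathrm{SWAP}_{12}$, $R=1-2\kb{000}{000}$ and $U=A=1$. Each of the next $r-3$ roles holds one data qubit. On adding qubit $i$, we make the replacements
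\[
S\leftarrow\mathrm{SWAP}_{i-1,i}\,S,\qquad R\leftarrow\kb00_i\,R+\kb11_i .
\]
Both have the form~\eqref{eq:rule} with $\pi(c)=0$. At the end of this phase, $S$ is a cyclic shift of all $r$ qubits and $R=1-2\kb{0^r}{0^r}$. Every permutation of the qubits is now a word of polynomial length in $S$ and $\mathrm{SWAP}$. By conjugation, every NOT, $Z$ or Toffoli gate is a word of polynomial length in the entries.

The following roles have one-dimensional data, and each executes one instruction. The instruction $A\leftarrow Ag$, where $g$ is any other entry, has the form~\eqref{eq:rule}: copy $g$, and let $\pi$ send the last label to that of $g$. The instruction $(U,A)\leftarrow(A,1)$ also has this form. We can therefore form in $A$ any word in the other entries, using one role per letter, and then move it to $U$. Applying this to $U^{(0)}$, to each step of~\eqref{eq:bennett}, and to the word in~\eqref{eq:sign}, we reach a table with $A=U^{(u)}Z_yU^{(u)}$ after polynomially many roles. Call the last of these role $n-1$, and apply Lemma~\ref{lem:tables}.

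Role $n$ is a single qubit. Writing $\bra A$ and $\bra R$ for the labels of those entries, put
\[
L=\bra0_{n-1}\bra1_n-\bra A_{n-1}\bra0_n,\qquad L'=\left(\bra0_{n-1}+\bra R_{n-1}\right)\bra0_n .
\]
Let $C_n$ project onto the orthogonal complement of their common kernel, so that $L^\dagger L+L'^\dagger L'\le4C_n$. Write a vector of $V_{n-1}$ as
\[
\xi=T_{n-1}\phi_0\otimes\ket0+T_{n-1}A\phi_1\otimes\ket1,
\]
and let $\phi_0^\perp$ be the component of $\phi_0$ orthogonal to $\ket{0^r}$. As in the lemma,
\[
\|L\xi\|^2=h^{-1}\|\phi_1-\phi_0\|^2,\qquad\|L'\xi\|^2=h^{-1}\|(1+R)\phi_0\|^2=4h^{-1}\|\phi_0^\perp\|^2 .
\]
Thus $E_n=0$, and $V_n$ is the line on which $\phi_0=\phi_1$ is a multiple of $\ket{0^r}$. Comparing both components with $\phi_0-\phi_0^\perp$, the squared distance from $\xi$ to this line is at most
\[
3\|\phi_0^\perp\|^2+2\|\phi_1-\phi_0\|^2\le8h\bra\xi C_n\ket\xi .
\]
The whole grammar therefore has margin $1/(4\cdot9^6)$. By~\eqref{eq:sign} its optimum is $T_{n-1}\ket{0^r}\otimes\ket\pm$, so the projector $O=\kb--$ on role $n$ has expectation $1$ if the machine accepts and $0$ otherwise. The largest role has dimension $8\cdot9=72$. Only finitely many rules were used, all with integer matrices, so the projectors are rational and come from a fixed finite set.

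For containment, let $o$ be the minimum of $\langle O\rangle$ on $V_m$. Take the weights of Lemma~\ref{lem:weights} with $\epsilon=10^{-4}$, and put $H=\sum_jw_jC_j$, $E=\sum_jw_jE_j$ and $\mu=\gamma/100$. By~\eqref{eq:cs}, every state satisfies $\langle O\rangle\ge o-4\sqrt{\delta_m}$. Also $\gamma\delta_m-4\mu\sqrt{\delta_m}\ge-4\mu^2/\gamma$. Using~\eqref{eq:weights} for the lower bounds and optimal states for the upper bounds, we obtain
\[
E-\gamma\epsilon\le\lambda_{\min}(H)\le E,\qquad
E+\mu o-\gamma\epsilon-\frac{4\mu^2}\gamma\le\lambda_{\min}(H+\mu O)\le E+\mu o .
\]
The difference of the two eigenvalues, divided by $\mu$, is therefore within $0.05$ of $o$. It suffices to compute each to within $\mu/100$.

The weights are powers of two whose exponents have polynomially many bits. After clearing denominators, both matrices have exponential size and entries of exponential length, and each bit can be computed in polynomial space. The characteristic polynomial of a matrix can be computed in $\mathsf{NC}$~\cite{berkowitz}, as can the roots of an integer polynomial to a precision specified in unary~\cite{neff}. Since $\mathsf{NC}$ computations can be carried out in polylogarithmic space~\cite{borodin}, applying them to these exponentially long inputs uses polynomial space.
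\end{proof}

In the hard instances the ranking does not affect the outcome, since the optimum is the unique zero-energy state of $\sum_tC_t$. The theorem thus has a consequence for ordinary frustration-free chains. Suppose that each new term makes a constant angle with the ground space of all the terms to its left. This condition might seem to allow the ground state to be built one site at a time, but it leaves the evaluation of a one-site observable $\PSPACE$-hard. There is no conflict with~\cite{lvv,dgf}, whose hypothesis concerns the gap of the full sum.

\section{Conclusion}

For classical constraints, strict domination is a particular choice of weights. We have shown that for quantum constraints it is a separate resource. Local rankings select exactly the pure states that are determined by their marginals. Harmony operators give the first level of a hierarchy of these states, and its height is $\Theta(n^k)$. Rankings also capture polynomial space in the left-to-right, nearest-neighbor setting that is simplest classically, even with a constant gap at every stage.

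Several questions remain. We have not determined the leading constant in Theorem~\ref{thm:strata}, and its construction uses interactions between distant qubits. For nearest-neighbor constraints on a line, dimension counting allows $O(n)$ strata, and we do not know whether that many can be necessary. We have also made no attempt to minimize the number of fillers or to maximize the margin in Theorem~\ref{thm:pspace}. It would be interesting to know whether some fixed margin below one is large enough to make directional grammars tractable.

\begin{thebibliography}{99}
\bibitem{wiebe} N.~Wiebe, A.~Bocharov, P.~Smolensky, M.~Troyer and K.~M. Svore, Quantum language processing, arXiv:1902.05162 (2019).
\bibitem{prince} A.~Prince and P.~Smolensky, \emph{Optimality Theory: Constraint Interaction in Generative Grammar} (Blackwell, 2004).
\bibitem{chen} J.~Chen, Z.~Ji, B.~Zeng and D.~L. Zhou, From ground states to local Hamiltonians, Phys. Rev. A \textbf{86}, 022339 (2012).
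\bibitem{karuvade} S.~Karuvade, P.~D. Johnson, F.~Ticozzi and L.~Viola, Uniquely determined pure quantum states need not be unique ground states of quasi-local Hamiltonians, Phys. Rev. A \textbf{99}, 062104 (2019).
\bibitem{weis} S.~Weis and J.~Gouveia, Quantum marginals, faces, and coatoms, arXiv:2103.08360 (2021).
\bibitem{yu} W.~Yu, F.~Shi, G.~Chiribella and Q.~Zhao, Quantum state determinability from local marginals is universally robust, arXiv:2604.05508 (2026).
\bibitem{sturm} J.~F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. \textbf{10}, 1228 (2000).
\bibitem{borwein} J.~M. Borwein and H.~Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl. \textbf{83}, 495 (1981).
\bibitem{tanigawa} S.~Tanigawa, Singularity degree of the positive semidefinite matrix completion problem, SIAM J. Optim. \textbf{27}, 986 (2017).
\bibitem{kitaev} A.~Kitaev, A.~Shen and M.~Vyalyi, \emph{Classical and Quantum Computation} (American Mathematical Society, 2002).
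\bibitem{eisnerhard} J.~Eisner, Easy and hard constraint ranking in Optimality Theory: algorithms and complexity, in \emph{Proceedings of SIGPHON} (2000).
\bibitem{eisnerdir} J.~Eisner, Directional constraint evaluation in Optimality Theory, in \emph{Proceedings of COLING} (2000).
\bibitem{lvv} Z.~Landau, U.~Vazirani and T.~Vidick, A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians, Nature Physics \textbf{11}, 566 (2015).
\bibitem{fl} B.~Fefferman and C.~Y.-Y. Lin, A complete characterization of unitary quantum space, arXiv:1604.01384 (2016).
\bibitem{dgf} A.~Deshpande, A.~V. Gorshkov and B.~Fefferman, Importance of the spectral gap in estimating ground-state energies, arXiv:2007.11582 (2020).
\bibitem{ahlnsv} D.~Aharonov, A.~W. Harrow, Z.~Landau, D.~Nagaj, M.~Szegedy and U.~Vazirani, Local tests of global entanglement and a counterexample to the generalized area law, arXiv:1410.0951 (2014).
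\bibitem{bennett} C.~H. Bennett, Time/space trade-offs for reversible computation, SIAM J. Comput. \textbf{18}, 766 (1989).
\bibitem{berkowitz} S.~J. Berkowitz, On computing the determinant in small parallel time using a small number of processors, Inform. Process. Lett. \textbf{18}, 147 (1984).
\bibitem{neff} C.~A. Neff, Specified precision polynomial root isolation is in NC, J. Comput. Syst. Sci. \textbf{48}, 429 (1994).
\bibitem{borodin} A.~Borodin, On relating time and space to size and depth, SIAM J. Comput. \textbf{6}, 733 (1977).
\end{thebibliography}

\end{document}
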